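\documentclass[12pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[english]{babel}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[left=2.5cm,right=2.5cm,top=2.5cm,bottom=2.5cm]{geometry}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\PK}{\mathcal{P}_\kappa}
\newtheorem{Lemma}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{rem}{Remark}

\title{Exact analytic inference under $\pi$ps sampling:\\ a sharp threshold for the high entropy condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Resampling tests on superpopulation parameters are justified asymptotically when the Hellinger distance of the design from rejective sampling tends to zero. This paper determines how small that distance must be to guarantee randomized tests that are exact in finite samples at no asymptotic cost. The superpopulation is i.i.d., and the null hypothesis sets to zero the mean of a bounded kernel. The size variable is known for all $N$ units, lies in a known compact interval that keeps the inclusion probabilities below one, and is arbitrarily related to the character of interest.

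First, under rejective, Sampford and Pareto sampling of $n$ units, a smoothed statistic and its two-phase resampling replicates are made exactly exchangeable under the null, by a change of probability $O(n^{-1/2})$. Then we consider nondegenerate hypotheses, and all $\pi$ps designs within squared Hellinger distance $(n/N)^\kappa$ of rejective sampling, uniformly in the sizes, where $\kappa\ge1$. In the worst case, the smallest departure detectable by exact tests has order $n^{-1/2}+\kappa^{-1}$. For a scalar parameter, the resampling p-value can be made exact by an asymptotically negligible change under all these designs if and only if $\kappa/\sqrt n\to\infty$.
\end{abstract}

\section{Introduction}\label{s1}

Survey data are often analysed in order to learn about the process that generated the population. In this \textit{analytic} inference the design cannot be ignored, because the variables that drive the selection may be related to the character of interest; see \cite{pfeffer93}. With $i.i.d.$ data, several basic nonparametric hypotheses have \textit{exact} tests, whose rejection probability equals the nominal level for every sample size and every null distribution. The permutation test of independence is the standard example. Exactness is there obtained for free, since permutation and bootstrap tests are asymptotically equivalent (\cite{romano89}).

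For fixed size designs with inclusion probabilities proportional to size ($\pi$ps), the available theory is asymptotic. Limit theorems are in \cite{hajek64}, \cite{berger98}, \cite{boistard}, \cite{han}, and resampling methods are studied in \cite{cmma}, \cite{wang}, \cite{kim}. Conti and Di Iorio \cite{cdi} justify, for analytic inference, a two-phase resampling scheme that goes back to \cite{sverchkov}. Their assumption on the design is one of \textit{high entropy}: its Hellinger distance from the rejective design tends to zero. They also point out that their scheme cannot resample under the hypothesis of marginal independence of two characters, because no size can be attached to a recombined pair of values.

Existing permutation methods do not remove this difficulty. The test in \cite{toth} permutes estimated residuals of a model. The weighted permutations in \cite{tenzer} are exact, but require independent observations and a selection weight that is a known function of the two characters. Outside survey sampling, \cite{barber} constructs approximately exchangeable copies of the data for parametric hypotheses.

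The present paper asks whether exactness is still free under an informative $\pi$ps design, and whether high entropy is what makes it so. We allow randomized tests, assume that the sizes are bounded and known for the whole population, and consider hypotheses defined by bounded kernels. For rejective, Sampford and Pareto sampling the first answer is positive (Proposition \ref{exact}). High entropy alone, however, is far from sufficient. Suppose the sampling fraction is fixed, and all that is guaranteed is a squared Hellinger distance at most $\delta$ from the rejective design. For a nondegenerate hypothesis, exact tests can then detect, in the worst case, departures of order
\[
\frac1{\sqrt n}+\frac1{\log(1/\delta)}
\]
and no smaller ones. For a scalar parameter, exactness is free under all such designs if and only if $\log(1/\delta)/\sqrt n\to\infty$ (Proposition \ref{main}). In particular, a distance that vanishes as a power of $n$ guarantees only a logarithmic resolution. The reason is that efficient exact inference involves joint inclusion probabilities of order about $\sqrt n$.

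Several tools used below are classical. Exact tests without a complete sufficient statistic were studied by Wijsman \cite{wijsman} and Linnik \cite{linnik}. Hoeffding \cite{hoeffding} showed that, for $i.i.d.$ data under moment constraints, symmetric unbiased estimators of zero have a leave-one-out form. This idea underlies both our construction and our lower bound, and it is used in \cite{zhu} to prove finite sample validity of tests on a mean. We combine it with Stein's equation \cite{stein}, solved as in \cite{barbour}, \cite{gotze}. Polynomial power functions are used in \cite{mccormack} to study unbiased tests for multinomial data, and degree bounds through derivative inequalities are familiar from \cite{nisan}. None of these works deals with the effect of a sampling design.

Section \ref{s2} lists the assumptions. Section \ref{s3} gives the exact version of the resampling procedure, and Section \ref{s4} the lower bound and the threshold. Section \ref{s5} contains two applications. All proofs are in the Appendix.

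\section{Assumptions and basics}\label{s2}

Consider a population of $N$ units and a sample $s$ of fixed size $n$. Let $D_i$ be the indicator of $i\in s$, and let $f=n/N$. Unit $i$ has a size $x_i$ and a value $y_i$ of the character of interest, in a standard Borel space $\mathcal Y$. The vector $x=(x_1,\dots,x_N)$ is called the \textit{frame}. Put
\[
\pi_i=\frac{nx_i}{\sum_j x_j},\qquad \omega_i=\frac{\pi_i}{1-\pi_i}.
\]
The following assumptions hold throughout.
\begin{itemize}
\item[H1.] The pairs $(X_i,Y_i)$ are $i.i.d.$ with an unknown law $H$ on $[a,b]\times\mathcal Y$, where $0<a<b<\infty$ are known. The law of $Y_i$ is denoted by $F$.
\item[H2.] $f\le f_0$, for a constant $f_0<a/b$.
\item[H3.] Given the population, $s$ is drawn from a known design $P(s\mid x)$, measurable in $x$. The data are $x$, $s$ and $(y_i,\ i\in s)$.
\item[H4.] The null hypothesis is $\theta(F)=0$, where $\theta(F)=\int\psi\,dF^r$ and $\psi:\mathcal Y^r\to\R^k$ is measurable and symmetric, with $|\psi|\le1$.
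\end{itemize}
Assumption H2 keeps the $\pi_i$ away from $1$ for every frame. Merely requiring $\pi_i\le1$ for every frame already forces $\limsup f\le a/b$. The sampling fraction may tend to zero.

Tests and p-values may use auxiliary random numbers. A test is \textit{exact} at level $\alpha$ if it rejects with probability $\alpha$ under every $H$ with $\theta(F)=0$. A p-value is exact if it is uniform on $(0,1)$ under every such $H$. These probabilities include the generation of the population.

A conditional Poisson design gives to each sample of size $n$ a probability proportional to the product of certain odds over its units. We denote by $Q$ the one with odds $\omega_i$, that is, Poisson sampling with parameters $\pi_i$ conditioned on size $n$. We denote by $R$ the one whose inclusion probabilities are exactly $\pi_i$. This is the rejective design, of maximum entropy (\cite{hajek81}). The squared Hellinger distance is taken uniformly over frames:
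\[
d_H(P,P')=\sup_{x\in[a,b]^N}\sum_s\Big(\sqrt{P(s\mid x)}-\sqrt{P'(s\mid x)}\Big)^2 .
\]
For $\kappa\ge1$, let $\PK$ be the class of designs with inclusion probabilities $\pi_i$ and $d_H(P,R)\le f^\kappa$.

The imbalance of a sample is measured by
\begin{equation}\label{z}
z=z(s,x)=1+\frac1{\sqrt n}\sup_t\Big|\sum_{i=1}^N(D_i-\pi_i)\one(x_i\le t)\Big| .
\end{equation}
A design $P_0$ is called \textit{regular}, with constant $c_0$, if
\begin{equation}\label{reg}
P_0(s\mid x)\ge\Big(1-\frac{c_0\,z(s,x)}{\sqrt n}\Big)Q(s\mid x)\qquad\text{for all }s,x .
\end{equation}

\begin{prop}\label{classical}
The designs $Q$ and $R$, Sampford's design \cite{sampford} and the Pareto design \cite{rosen} with parameters $\pi_i$ are regular, with a constant depending only on $a,b,f_0$.
\end{prop}

From now on $c_0$ is fixed, and at least as large as this constant. For a set $s$ of units, the H\'ajek estimator of $H$ is
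\[
\hat H_s=\sum_{i\in s}v_i\,\delta_{(x_i,y_i)},\qquad v_i=\frac{x_i^{-1}}{\sum_{j\in s}x_j^{-1}},
\]
and $\hat F_s$ is its $y$-marginal. The subscript is omitted when $s$ is the sample. Define further
\[
u=r\Big\{\int\psi(Y,\cdot)\,dF^{r-1}-\theta(F)\Big\},\quad \mu=\E X,\quad
\gamma(H)=\frac{f\,\E[Xu]}{\mu},\quad d(H)=1-\frac{f\,\E X^2}{\mu^2},
\]
and
\begin{equation}\label{Sigma}
\Sigma(H)=\mu\,\E\Big[\frac{uu^T}{X}\Big]-\frac{\gamma(H)\gamma(H)^T}{d(H)} .
\end{equation}
Under regular designs, this is the large sample covariance matrix of $\sqrt n\,\theta(\hat F)$ (Lemma \ref{clt}). Note that $d(H)\ge1-f_0b/a$. Moreover $\Sigma(H)$ is positive semidefinite. Indeed, for a scalar projection of $u$, the equality $\E u=0$ and the Cauchy--Schwarz inequality give
\[
(f\E[Xu])^2=(\E[(\mu-fX)u])^2\le \mu^2d(H)\,\E[(\mu-fX)u^2/X].
\]

\section{Resampling procedure: exact results}\label{s3}

Fix a regular resampling design $P^*$, for instance the Pareto design. The scheme of \cite{cdi} is the following.
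\begin{itemize}
\item[] \textit{Phase 1.} Draw $N$ independent pairs $(x_i^*,y_i^*)$ from $\hat H$.
\item[] \textit{Phase 2.} Select $n$ of them by $P^*(\cdot\mid x^*)$, and compute their H\'ajek estimator $\hat F^*$.
\end{itemize}
Let $\hat F_1^*,\dots,\hat F_M^*$ come from $M$ independent runs. Let $\zeta_0,\dots,\zeta_M\in\R^k$ have independent coordinates with density proportional to $(\sin t/t)^4$. This density has finite variance, and its Fourier transform vanishes outside $[-4,4]$. For a scale $\ell\in[1,\sqrt n]$ and a smoothing constant $\rho>0$, put
\begin{equation}\label{Z}
Z_0=\ell\,\theta(\hat F)+\rho\zeta_0,\qquad
Z_m=\ell\,\{\theta(\hat F_m^*)-\theta(\hat F)\}+\rho\zeta_m,\quad m=1,\dots,M .
\end{equation}
The usual procedure corresponds to $\ell=\sqrt n$ and $\rho\downarrow0$.

\begin{prop}\label{exact}
Assume H1--H4. There are constants $C_0,C$, depending only on $a,b,f_0,c_0,r,k,M,\rho$, with the following property. Let $1\le\ell\le\sqrt n$, and suppose that
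\[
d_H(P,P_0)\le f^{C_0\ell}\quad\text{for some regular design }P_0 .
\]
Then a vector $\tilde Z=(\tilde Z_0,\dots,\tilde Z_M)$ can be generated from the data, jointly with $Z=(Z_0,\dots,Z_M)$, so that two claims hold.

\noindent{\rm Claim 1 (Exactness)} If $\theta(F)=0$, then $\tilde Z_0,\dots,\tilde Z_M$ are exchangeable.

\noindent{\rm Claim 2 (Agreement)} Conditionally on any finite population, $\Pr(\tilde Z\ne Z)\le C/\ell$.
\end{prop}

By Claim 1, for every measurable $T:\R^k\to\R$ the p-value
\begin{equation}\label{pv}
\tilde p=\frac1{M+1}\sum_{m=0}^M\Big\{\one\big(T(\tilde Z_m)>T(\tilde Z_0)\big)+U\,\one\big(T(\tilde Z_m)=T(\tilde Z_0)\big)\Big\}
\end{equation}
is exact, where $U$ is an independent uniform variable. If $P$ is itself regular, we can take $P_0=P$ and $\ell=\sqrt n$. Hence, under rejective, Sampford or Pareto sampling, the exact p-value \eqref{pv} coincides with the one computed from \eqref{Z} with probability $1-O(n^{-1/2})$. This is true under the null and under all alternatives.

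\begin{rem}
The proof has three steps. First, a leave-out sum is found whose expectation under $Q$ is exactly zero when the null holds. It needs terms of two kinds, because $\pi_i$ depends on all the sizes. Second, Stein's equation makes this sum close to the difference between the conditional law of $Z$ and an exchangeable law. The error bound holds for every sample, which is needed to end up with a probability law. Third, the sum is arranged to involve only $O(\ell)$ values $y_i$ at a time. Its bias under $P$ can then be removed by a Horvitz--Thompson estimator based on inclusion probabilities of order $O(\ell)$. The constants are not optimized, and no claim is made about computational cost.
\end{rem}

\section{High entropy and exactness: the threshold}\label{s4}

The exponentially small distance in Proposition \ref{exact} cannot be avoided. For two laws $F_+,F_-$ on $\mathcal Y$, write
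\[
F_t=\frac{1+t}2F_++\frac{1-t}2F_-,\qquad -1\le t\le1,
\]
and let $G$ be the uniform law on $[a,b]$.

\begin{prop}\label{lower}
Assume H1--H3. There is $C=C(a,b,f_0)$ such that every class $\PK$, $\kappa\ge1$, contains a design with the following property. Let $F_+,F_-$ be arbitrary. Suppose that a test rejects with probability $\alpha$ under every $H$ for which $F=F_0$ and $X$ has a density. Then its power $\beta(t)$ at $H=G\otimes F_t$ is a polynomial of degree at most $C\kappa$, and
\[
|\beta(t)-\alpha|\le C\kappa|t|,\qquad -1\le t\le 1 .
\]
\end{prop}

The bound does not improve with $n$, although the test may use the design and the entire frame.

The hypothesis is called \textit{nondegenerate} if there are $F_+,F_-$ such that $\theta(F_0)=0$ and $t\mapsto\theta(F_t)$ has a nonzero derivative at $0$. Fix $0<\alpha<\beta_0<1$. The \textit{resolution} $\varrho(P)$ of a design is the infimum of the numbers $h>0$ for which some exact test of level $\alpha$ has power at least $\beta_0$ at every $H$ with $|\theta(F)|\ge h$.

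For $k=1$, the one-sided resampling p-value, without smoothing or Monte Carlo error, is
\[
p_n^*=\Pr\big\{\theta(\hat F^*)-\theta(\hat F)\ge\theta(\hat F)\mid\text{data}\big\}.
\]
Let $n\to\infty$, with $N=N_n$ satisfying H2. A sequence of designs is called \textit{lossless} if there are exact p-values $\tilde p_n$ such that $\tilde p_n-p_n^*\to0$ in probability along every sequence $H_n$ with $\liminf\Sigma(H_n)>0$. Such sequences include local alternatives.

\begin{prop}\label{main}
Assume H1--H4, and let the hypothesis be nondegenerate.

\noindent{\rm Claim 1 (Resolution)} There are positive constants $c,C$, not depending on $n,N,\kappa$, such that for all $\kappa\ge1$
\[
c\Big(\frac1{\sqrt n}+\frac1\kappa\Big)\le\sup_{P\in\PK}\varrho(P)\le C\Big(\frac1{\sqrt n}+\frac1\kappa\Big).
\]

\noindent{\rm Claim 2 (Threshold)} Let $k=1$ and $\kappa_n\ge1$. All sequences of designs $P_n\in\mathcal P_{\kappa_n}$ are lossless if and only if $\kappa_n/\sqrt n\to\infty$.

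\noindent{\rm Claim 3 (Classical designs)} Let $k=1$. Every sequence of regular designs is lossless.
\end{prop}

\begin{rem}
Claims 1 and 2 describe what a bound on the Hellinger distance can guarantee. They are worst case statements, and the design of Proposition \ref{lower} depends on the frame in a very irregular way. Sampford and Pareto sampling are covered through the pointwise inequality \eqref{reg}, not through their distance from $R$.
\end{rem}

\begin{rem}
The lower bounds also apply to unbiased tests of a nondegenerate hypothesis. Indeed, every $H$ with marginal $F_0$ is the limit in total variation of the alternatives $(1-t)H+t\,G\otimes F_+$ as $t\downarrow0$, so an unbiased test of level $\alpha$ rejects under $H$ with probability $\alpha$. The term $1/\kappa$ does not apply to merely conservative tests. When $f^{\kappa/2}<\alpha$, a test that is exact under $R$ at level $\alpha-f^{\kappa/2}$ has size at most $\alpha$ throughout $\PK$.
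\end{rem}

\section{Applications}\label{s5}

\subsection{Confidence sets for quantiles}

Let $Y$ be real and $0<p<1$. For each $y_0$, take $r=1$ and $\psi(y)=\one(y\le y_0)-p$, and denote by $\tilde p(y_0)$ the p-value \eqref{pv}. Under the conditions of Proposition \ref{exact}, and for every continuous $F$, the set $\{y_0:\tilde p(y_0)>\alpha\}$ covers $F^{-1}(p)$ with probability exactly $1-\alpha$. No model linking $Y$ to the size is needed. The set is randomized, and need not be an interval.

\subsection{Testing for marginal independence}

Let $Y=(Y',Y'')$. For continuous margins, the non-normalized Spearman coefficient used in \cite{cdi} is
\[
\theta(F)=\E[\operatorname{sgn}(Y_1'-Y_2')\operatorname{sgn}(Y_1''-Y_3'')].
\]
After symmetrization it has the form H4 with $r=3$, and it vanishes under independence for arbitrary margins. Under rejective, Sampford or Pareto sampling we therefore obtain an exact p-value, which is asymptotically equal to the resampling one whenever the limiting variance is positive. For a contingency table, take instead a multiple of the vector of differences between the cell probabilities and the products of their margins. Here $r=2$, and \eqref{pv} is exact for any function $T$ of this vector.

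In the other direction, let $F_+$ be uniform on $\{(1,1),(-1,-1)\}$ and $F_-$ uniform on $\{(1,-1),(-1,1)\}$. The two characters have correlation $t$ under $F_t$, and are independent under $F_0$. For fixed $f$, Proposition \ref{lower} gives, for example, a design with $d_H(P,R)\le n^{-100}$ under which every exact test of independence has power tending to $\alpha$ at $G\otimes F_t$ when $t=o(1/\log n)$.

\section{Appendix}

Unless otherwise stated, $c,C$ and the constants in $O(\cdot)$ depend only on $a,b,f_0,c_0,r,k,M,\rho$. In particular, they do not depend on the population or on the sample. Write
\[
\eps=z/\sqrt n\in[n^{-1/2},2],\qquad \bar x=N^{-1}\textstyle\sum_i x_i .
\]
By H2, $fa/b\le\pi_i\le fb/a\le 1-c$. Hence $\max\omega_i/\min\omega_i\le C$ and $\sum\pi_i(1-\pi_i)\ge cn$. Since $\sum(D_i-\pi_i)=0$, summation by parts gives, for a function $g$ with total variation $\operatorname{var}(g)$,
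\begin{equation}\label{sp}
\Big|\sum_i(D_i-\pi_i)g(x_i)\Big|\le n\eps\operatorname{var}(g).
\end{equation}
We also use the inequalities $d_H(P,P')\le\sup_x\sum_s|P-P'|\le2\sqrt{d_H(P,P')}$.

\begin{Lemma}\label{llt}
Let $S$ be a sum of independent Bernoulli variables, with variance $\sigma^2\ge1$. Then $\Pr(S=j)\le C/\sigma$ for all integers $j$. If $|j-\E S|\le2$, then $\sigma\Pr(S=j)=(2\pi)^{-1/2}+O(\sigma^{-2})$.
\end{Lemma}

\begin{proof}[\textbf{Proof}]
Use Fourier inversion on $[-\pi,\pi]$, where $|\E e^{itS}|\le\exp\{-\sigma^2(1-\cos t)\}\le e^{-c\sigma^2t^2}$. This gives the first bound. For $|t|\le c\sigma^{-2/3}$ and $|j-\E S|\le2$, the logarithm of $\E e^{it(S-j)}$ has real part $-\sigma^2t^2/2+O(\sigma^2t^4)$ and imaginary part $O(|t|+\sigma^2|t|^3)$. Hence
\[
\operatorname{Re}\E e^{it(S-j)}=e^{-\sigma^2t^2/2}\{1+O(t^2+\sigma^2t^4+\sigma^4t^6)\}.
\]
Integration gives the second assertion.
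\end{proof}

\begin{Lemma}\label{basic}
For $n\ge C$ and every frame, the following statements hold.
\begin{itemize}
\item[(i)] If a set $J$ omits at least $N/(2r+3)$ units, the law of $(D_i,\ i\in J)$ under $Q$ is at most $C$ times its law under Poisson sampling with parameters $\pi_i$.
\item[(ii)] $\E_Q e^z\le C$.
\item[(iii)] If $P_0$ is regular, $1\le K\le cn$ and $|A|\le K$, then $P_0(A\subset s)\ge f^{CK}$.
\end{itemize}
\end{Lemma}

\begin{proof}[\textbf{Proof}]
(i) The likelihood ratio has the form $\Pr(\sum_{i\notin J}D_i=j)/\Pr(\sum_iD_i=n)$, computed under Poisson sampling. Both sums have variance of order $n$, so Lemma \ref{llt} applies.

(ii) Order the units by size. The supremum in \eqref{z} is at most the largest absolute partial sum of the $D_i-\pi_i$. The total is zero, so it suffices to consider forward sums in the first half of the list and backward sums in the second half. By (i), each half can be treated under Poisson sampling. For its partial sums $S_j$, Doob's $L^2$ inequality and the bound $\E e^{t(D_i-\pi_i)}\le e^{\pi_it^2}$, $|t|\le1$, give $\E\max_je^{\pm S_j/\sqrt n}\le4e$.

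(iii) Let $\mathcal G$ be a family of samples that all contain a set $A'$ with $|A'|\le n/2$, and let $i\notin A'$. Let $\mathcal G'$ consist of the samples that contain $A'\cup\{i\}$ and are at most one swap away from $\mathcal G$. Each $s\in\mathcal G$ with $i\notin s$ leads by a swap to at least $n/2$ members of $\mathcal G'$, each of probability at least $cQ(s)$. Each member of $\mathcal G'$ arises from at most $N$ such samples. The members of $\mathcal G$ containing $i$ are already in $\mathcal G'$. Hence $Q(\mathcal G')\ge cfQ(\mathcal G)$.

Start from $\{z\le C\}$, which has probability at least $1/2$ by (ii), and add the units of $A$ one at a time. We obtain a family of $Q$-probability at least $(cf)^K/2$ on which $A\subset s$ and $z\le C+K/\sqrt n$. On this family $P_0\ge Q/2$, by \eqref{reg}. The assertion follows because $f\le f_0<1$.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition \ref{classical}}]
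We may assume $n$ large, since \eqref{reg} is trivial when $n\le c_0^2$. By Lemma \ref{basic}(ii), it suffices to show that $P/Q$ is proportional, for each frame, to a function of $s$ equal to $1+O(\eps)$.

For Sampford's design, $P/Q\propto\sum_{i\in s}c_i$ with $c_i=1-\pi_i$. The Pareto design selects the units with the $n$ smallest values of independent variables with distribution functions $\omega_it/(1+\omega_it)$, $t>0$. Integrating over the largest selected value gives the same formula (cfr. \cite{bondesson}), with
\[
c_i=\int_0^\infty\frac{t^{n-1}\,dt}{(1+\omega_it)\prod_j(1+\omega_jt)} .
\]
In both cases $c_i$ is monotone in $x_i$ and $\max c_i/\min c_i\le C$. By \eqref{sp}, $\sum_{i\in s}c_i/\sum_i\pi_ic_i=1+O(\eps)$.

For $R$, denote the odds by $\tilde\omega_i=\beta_i\omega_i$, scaled so that the corresponding Poisson probabilities add up to $n$. Fix $i\ne j$, and let $E_l$ be the $l$th elementary symmetric polynomial in the other odds. The equality $R(i\in s)/R(i\notin s)=\omega_i$ reads
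\[
\beta_i=g(\tilde\omega_j),\qquad g(t)=\frac{E_n+tE_{n-1}}{E_{n-1}+tE_{n-2}},
\]
and likewise $\beta_j=g(\tilde\omega_i)$. Newton's inequality
\begin{equation}\label{newton}
E_nE_{n-2}\le E_{n-1}^2
\end{equation}
shows that $g$ is nondecreasing. Thus $\tilde\omega_i\ge\tilde\omega_j$ implies $\beta_i\le\beta_j$ and $1\le\tilde\omega_i/\tilde\omega_j\le\omega_i/\omega_j\le C$. So $\beta_i$ is a monotone function of $x_i$, and the odds of $R$ have bounded ratios. The smallest Poisson probability is at most $f_0$, so all of them are at most $1-c$. Lemma \ref{llt} now gives
\[
g(\infty)/g(0)=E_{n-1}^2/(E_nE_{n-2})=1+O(1/n).
\]
Therefore $\log\beta_i$ has total variation $O(1/n)$. By \eqref{sp}, $R/Q\propto\exp\sum_i(D_i-\pi_i)\log\beta_i=1+O(\eps)$.
\end{proof}

We now define the leave-out terms. Put $W=\sqrt n\,\theta(\hat F)$ and $V=\Sigma(\hat H)$. An index $I$ is either a subset $A\subset s$ of size $r$ or a unit $i\in s$. The two kinds are kept distinct also when $r=1$.

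For a subset $A$, let $x^A$ be the frame in which the sizes of the units of $A$ are replaced by $a$. Put $s_A=s\setminus A$, $z_A=z(s,x^A)$ and
\[
\xi_A=\sqrt n\;r!\,\Big(a\sum_{j\in s_A}x_j^{-1}\Big)^{-r}\,\frac{Q(s\mid x^A)}{Q(s\mid x)}\;\psi(y_A).
\]
For a unit $i$, put $s_i=s\setminus\{i\}$, and let $z_i$ be \eqref{z} with $D_i$ replaced by $0$. With $d_N=1-\sum_j\pi_j^2/n\ge c$, define
\[
g_j^{(i)}=r\,\theta(\hat F_{s_i})\frac f{\pi_j}+\gamma(\hat H_{s_i})\frac{\pi_j}{d_N},\qquad
\xi_i=-\frac1{\sqrt n}\Bigg(g_i^{(i)}-\frac{\sum_{j\notin s_i}\omega_jg_j^{(i)}}{\sum_{j\notin s_i}\omega_j}\Bigg).
\]
For both kinds, let $W_I=\sqrt n\,\theta(\hat F_{s_I})$ and $V_I=\Sigma(\hat H_{s_I})$.

\begin{Lemma}\label{leave}
Let $n\ge C$. If $\theta(F)=0$ and the design is $Q$, then for every bounded measurable $h$
\begin{equation}\label{zero}
\E\sum_I\xi_I\cdot h(W_I,V_I,z_I)=0 .
\end{equation}
For all populations and samples,
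\begin{equation}\label{bounds}
\sum_I|\xi_I|\le C\sqrt n\sup|\psi|,\qquad |W-W_I|+|z-z_I|\le\frac C{\sqrt n},\qquad |V-V_I|\le\frac Cn ,
\end{equation}
\begin{equation}\label{sums}
\sum_I\xi_I=\{1+O(\eps)\}W+O(\sqrt n\,\eps^2),\qquad \sum_I\xi_I(W-W_I)^T=V+O(\eps).
\end{equation}
The factor in braces is a scalar.
\end{Lemma}

\begin{proof}[\textbf{Proof}]
For fixed $A\subset s$, the product $Q(s\mid X)\,\xi_A\cdot h$ is the inner product of $\psi(Y_A)$ with a function of the pairs $(X_j,Y_j)$, $j\notin A$. Its mean is zero. For the second kind, fix the population and $s_i=s'$. The arguments of $h$ are then fixed, and $Q(s'\cup\{i\})$ is proportional to $\omega_i$ for $i\notin s'$. The sum over $i$ vanishes by the centring in $\xi_i$. This proves \eqref{zero}.

Denote by $\hat\theta,\hat\mu,\hat\gamma,\hat d,u_i$ the quantities of Section \ref{s2} evaluated at $\hat H$, with $u_i$ taken at $y_i$. Then $v_i=\hat\mu/(nx_i)$, $\sum_sv_iu_i=0$ and
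\[
V=n\sum_sv_i^2u_iu_i^T-\hat\gamma\hat\gamma^T/\hat d .
\]
By \eqref{sp}, $\bar x/\hat\mu=n^{-1}\sum_sf/\pi_i=1+O(\eps)$. Together with \eqref{sp} applied to $\pi_i$, this gives
\begin{equation}\label{approx}
f/\pi_i=nv_i+O(\eps),\qquad \sum_sv_i\pi_iu_i=\hat\gamma+O(\eps),\qquad \hat d=d_N+O(\eps).
\end{equation}
Deleting at most $r$ units changes $\hat H$ by $O(1/n)$ in total variation. So $V-V_I=O(1/n)$, and expansion of the polynomial $\theta$ gives
\begin{equation}\label{dW}
W-W_I=\sqrt n\sum_{i\in s\setminus s_I}v_iu_i+O(n^{-3/2}).
\end{equation}

\textit{Terms of the first kind.} Passing from $x$ to $x^A$ multiplies $\pi_j$ by $1+\eta$ for $j\notin A$, and by $(1+\eta)a/x_j$ for $j\in A$, where
\[
\eta=\sum_{i\in A}\frac{x_i-a}{N\bar x}+O(N^{-2}).
\]
Hence the $\pi_j$ change by $O(1)$ in total. This gives $|z-z_A|\le C/\sqrt n$; the bound for $z_i$ is clear. The Poisson probability of $s$ is multiplied by
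\[
(1+\eta)^n\prod_{j\notin s}(1-\eta\omega_j)\prod_{i\in A}\frac a{x_i}
=e^{\eta B+O(1/n)}\prod_{i\in A}\frac a{x_i},
\]
where
\[
B=n-\sum_{j\notin s}\omega_j=\sum_j(D_j-\pi_j)\omega_j=O(n\eps).
\]
By Lemma \ref{llt}, the Poisson probability of size $n$ is multiplied by $1+O(1/n)$. Therefore
\[
\xi_A=\sqrt n\;r!\,\psi(y_A)\prod_{i\in A}v_i\;\Big\{1+\frac B{N\bar x}\sum_{i\in A}(x_i-a)+O(\eps^2)\Big\}.
\]
Tuples with a repeated index have total weight $O(1/n)$. Thus $r!\sum_A\psi(y_A)\prod_Av_i=\hat\theta+O(1/n)$ and, for bounded numbers $c_i$,
\[
r!\sum_A\psi(y_A)\prod_{i\in A}v_i\sum_{i\in A}c_i=\sum_sv_ic_i(u_i+r\hat\theta)+O(1/n).
\]
Using $x_i/(N\bar x)=\pi_i/n$, \eqref{approx} and \eqref{dW}, we obtain
\begin{align}
\sum_A\xi_A&=\{1+O(\eps)\}W+n^{-1/2}B\hat\gamma+O(\sqrt n\,\eps^2),\label{A1}\\
\sum_A\xi_A(W-W_A)^T&=n\sum_sv_i^2(u_i+r\hat\theta)u_i^T+O(\eps).\label{A2}
\end{align}

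\textit{Terms of the second kind.} Let $\langle\cdot\rangle$ be the average over $j\notin s$ with weights $\omega_j$. The weights add up to $n-B\ge(N-n)fa/b\ge cn$. With $g_j=r\hat\theta f/\pi_j+\hat\gamma\pi_j/d_N$, we have
\[
\xi_i=-n^{-1/2}\{g_i-\langle g\rangle+O(1/n)\}.
\]
Let $c_j$ be a scalar function of $x_j$ with variation $O(1)$, and put $c_j^0=c_j-\sum_l\pi_lc_l/n$. Then $\sum_sc_j^0=\sum_j(D_j-\pi_j)c_j^0$ and $\sum_{j\notin s}\omega_jc_j^0=-\sum_j(D_j-\pi_j)\omega_jc_j^0$. By \eqref{sp},
\[
\sum_s(c_i-\langle c\rangle)=\sum_j(D_j-\pi_j)(1+\omega_j)c_j^0+O(n\eps^2).
\]
For $c_j=f/\pi_j$ this is $O(n\eps)$. For $c_j=\pi_j$ we have $(1+\omega_j)c_j^0=d_N(1+\omega_j)-1$, so it equals $d_NB+O(n\eps^2)$. Hence
\begin{equation}\label{B1}
\sum_s\xi_i=O(\eps)\,W-n^{-1/2}B\hat\gamma+O(\sqrt n\,\eps^2),
\end{equation}
again with a scalar coefficient of $W$. By \eqref{dW}, \eqref{approx} and $\sum_sv_iu_i=0$,
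\begin{equation}\label{B2}
\sum_s\xi_i(W-W_i)^T=-\sum_sv_ig_iu_i^T+O(1/n)=-r\hat\theta\,n\sum_sv_i^2u_i^T-\frac{\hat\gamma\hat\gamma^T}{\hat d}+O(\eps).
\end{equation}
Adding \eqref{A1} to \eqref{B1}, and \eqref{A2} to \eqref{B2}, gives \eqref{sums}. The first bound in \eqref{bounds} follows from the expansion of $\xi_A$ and the definition of $\xi_i$.
\end{proof}

Let $q$ be the density of $(\rho\zeta_0,\dots,\rho\zeta_M)$. Let $\mathcal B$ be the space of integrable functions on $(\R^k)^{M+1}$ whose Fourier transform vanishes outside $[-4/\rho,4/\rho]^{k(M+1)}$, with the $L^1$ norm $\|\cdot\|$. It is a Banach space containing $q$. Partial derivatives are bounded operators on $\mathcal B$, because they act there as convolutions with Schwartz functions. A function is called \textit{symmetric} if it is invariant under permutations of its $M+1$ vector arguments.

Let $\nabla_m$ be the gradient in argument $m$. For $w\in\R^k$, a positive semidefinite matrix $\Omega$ and $0\le t\le1$, put
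\[
\mathcal A_t(w,\Omega)=-t\,w\cdot\nabla_0+\frac{1-t^2}2\nabla_0^T\Omega\nabla_0+\frac12\sum_{m=1}^M\nabla_m^T\Omega\nabla_m,\qquad q_t(w,\Omega)=e^{\mathcal A_t(w,\Omega)}q .
\]
Taking Fourier transforms shows that $e^{\mathcal A_t}$ is convolution with $\mathcal N(tw,(1-t^2)\Omega)\otimes \mathcal N(0,\Omega)^{\otimes M}$. So $q_t$ is a probability density, and $q_0$ is symmetric. Since the operators commute, all derivatives of $q_t$ in $(w,\Omega)$ of a given order are uniformly bounded in $\mathcal B$. The same holds for
\[
\Psi(w,\Omega)=-\int_0^1\nabla_0\,q_t(w,\Omega)\,dt\in\mathcal B^k .
\]
Integrating $dq_t/dt=-(w\cdot\nabla_0+t\nabla_0^T\Omega\nabla_0)q_t$ gives Stein's equation
\begin{equation}\label{stein}
w\cdot\Psi-\sum_{i,j}\Omega_{ij}\frac{\partial\Psi_i}{\partial w_j}=q_1-q_0 .
\end{equation}
In particular, $\|w\cdot\Psi\|\le C$ for all $w$ when $|\Omega|\le C$.

\begin{Lemma}\label{kernel}
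Let $1\le\ell\le\sqrt n$ and $|\psi|\le\ell/\sqrt n$. Suppose $d_H(P,P_0)\le\delta=f^{C_0\ell}$, where $P_0$ is regular and $C_0$ is a large enough constant. Then there is a probability density $\tilde q$, depending measurably on the data, such that $\E\tilde q$ is symmetric whenever $\theta(F)=0$, and
\[
\E_P\|\tilde q-q_1(W,V)\|\le C/\ell\quad\text{for every population.}
\]
\end{Lemma}

\begin{proof}[\textbf{Proof}]
Below, $q_0$ and $q_1$ are evaluated at $(W,V)$. If $\ell$ is below a given constant, take $\tilde q=q_0$. So we may assume that $\ell$, and hence $n$, is large.

\textit{Step 1: a function with mean zero under $Q$.} We have $|W_I|\le\ell$ and $|V_I|\le C$. So $\mathcal A_t(W_I,V_I)$ has operator norm at most $C_1\ell$, where $C_1\ge1$. Let $\Psi^K$ be obtained from $\Psi$ by truncating the exponential series at degree $K=\lceil e^2C_1\ell\rceil$. At $(W_I,V_I)$,
\[
\|\Psi^K-\Psi\|\le C\sum_{j>K}(eC_1\ell/j)^j\le Ce^{-\ell}.
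\]
For constants $L,C_3\ge1$ to be chosen, put $\lambda=\lambda(z)=C_3\ell^{-1}e^{z/L}$, $\chi(z)=(1-\lambda(z))_+$ and
\[
\nu=\sum_I\chi(z_I)\,\xi_I\cdot\Psi^K(W_I,V_I).
\]
By \eqref{zero}, applied to continuous linear functionals of $\Psi^K$, the function $\nu$ has mean zero under the null hypothesis and the design $Q$. By \eqref{bounds}, $\nu=0$ when $\lambda>2$, and $|\chi(z_I)-\chi(z)|\le C\lambda/(L\sqrt n)$. Moreover,
\[
\Psi(W_I,V_I)=\Psi(W,V)-\partial_w\Psi(W,V)(W-W_I)+O(1/n).
\]
Insert this expansion, and use \eqref{bounds}, \eqref{sums}, \eqref{stein} and $\|W\cdot\Psi\|\le C$. Since $\ell e^{-\ell}+z^2/\sqrt n\le Cz^2/\ell$, we get
\begin{equation}\label{nu}
\|\nu-\chi(z)(q_1-q_0)\|\le C_2\Big(\frac{z^2}\ell+\frac\lambda L\Big),
\end{equation}
where $C_2$ does not depend on $L$ or $C_3$. Note that
\begin{equation}\label{zl}
z^2/\ell\le2L^2\lambda/C_3 .
\end{equation}

\textit{Step 2: from $Q$ to $P_0$.} Take $C_3\ge16c_0L^2$. Then \eqref{reg} and \eqref{zl} give $P_0\ge(1-\lambda/8)Q$. On $\{\lambda\le2\}$ put $\nu_0=\nu Q/P_0$ and $\tau=\chi(z)Q/P_0$, and set both to zero elsewhere. For each population,
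\begin{equation}\label{tau}
\E_{P_0}\nu_0=\E_Q\nu,\qquad \E_{P_0}\tau=\E_Q\chi(z),\qquad 0\le\tau\le1-\tfrac14\min(\lambda,2).
\end{equation}

\textit{Step 3: from $P_0$ to $P$.} Fix the frame. Say that a function of $(y_1,\dots,y_N)$ has order $j$ and mass $\Lambda$ if it is written as $\sum_{|A|\le j}h_A(y_A)$, with $\sum_A\sup\|h_A\|\le\Lambda$. In a product, orders add and masses multiply.

For fixed $s$, the weights $v_i$, the numbers $z_I$ and all design probabilities do not depend on $y$. From their definitions, the entries of $W_I$ have order $r$ and mass $\ell$, and those of $V_I$ have order $2r$ and mass $C$. The $\xi_I$ have order $r$ and total mass $C\ell$. Hence $\mathcal A_t^j/j!$ has order $2rj$ and mass $(C\ell)^j/j!$. It follows that
\[
\nu_0=\sum_{|A|\le C\ell}\nu_{s,A}(y_A),\qquad\sum_A\sup\|\nu_{s,A}\|\le e^{C\ell}.
\]
Let $\pi_A^P$ be the joint inclusion probability of $A$ under $P$. By Lemma \ref{basic}(iii), $\pi_A^P\ge f^{C\ell}-\sqrt\delta$ for these sets $A$. Define
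\[
\nu_1=\sum_{A\subset s,\ |A|\le C\ell}\ \frac1{\pi_A^P}\sum_{s'}\{P_0(s'\mid x)-P(s'\mid x)\}\,\nu_{s',A}(y_A).
\]
This depends on the data only. If $C_0$ is large, the denominators are positive and
\[
\|\nu_1\|\le\frac{2\sqrt\delta\,e^{C\ell}}{f^{C\ell}-\sqrt\delta}\le e^{-\ell}.
\]
By construction, $\E_P\nu_1=\E_{P_0}\nu_0-\E_P\nu_0$ for every population. So $\nu_0+\nu_1$ has mean zero under the null hypothesis and the design $P$.

\textit{Step 4: a probability density.} Write $\nu_0+\nu_1=\tau(q_1-q_0)+\Delta$. By \eqref{nu},
\[
\|\Delta\|\le\tfrac43C_2(z^2/\ell+\lambda/L)\,\one(\lambda\le2)+e^{-\ell}.
\]
Using \eqref{zl}, choose first $L$ and then $C_3$ so that, for large $\ell$,
\[
\{(M+1)!+1\}\,\|\Delta\|\le\tfrac14\min(\lambda,2).
\]
Let $\Delta'$ be the sum of $|\Delta|$ over all permutations of its arguments, and put
\[
\tilde q=\tau q_1+(\Delta+\Delta')+\tau'q_0,\qquad \tau'=1-\tau-\int(\Delta+\Delta').
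\]
We have $\Delta+\Delta'\ge0$, and $\tau'\ge0$ by \eqref{tau}. Thus $\tilde q$ is a probability density, and $\tilde q\ge\tau q_1$. It can also be written as
\[
\tilde q=(\nu_0+\nu_1)+\Delta'+(\tau+\tau')q_0 .
\]
The last two terms are symmetric, so $\E\tilde q$ is symmetric under the null. Finally, $\|\tilde q-q_1\|\le2(1-\tau)$, and by \eqref{tau} and Lemma \ref{basic}(ii),
\[
\E_P(1-\tau)\le\sqrt\delta+\E_Q\{1-\chi(z)\}\le\sqrt\delta+C_3\ell^{-1}\E_Qe^z\le C/\ell .\qedhere
\]
\end{proof}

\begin{Lemma}\label{clt}
Under a regular design and any $H$, $\E|V-\Sigma(H)|\le Cn^{-1/2}$. Moreover, the law of $\sqrt n\{\theta(\hat F)-\theta(F)\}+\rho\zeta_0$ is within $Cn^{-1/2}$, in total variation, of the convolution of $\mathcal N(0,\Sigma(H))$ with the law of $\rho\zeta_0$.
\end{Lemma}

\begin{proof}[\textbf{Proof}]
We may assume $n$ large. By \eqref{reg} and Lemma \ref{basic}(ii), a regular design is within $Cn^{-1/2}$ of $Q$ in total variation. Since $V$ is bounded, it suffices to prove the first assertion for $Q$.

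The matrix $\Sigma(H)$ is a Lipschitz function of finitely many integrals $\int g\,dH^j$, with $g$ bounded and $j\le2r+1$. We have $\int g\,d\hat H^j=S(g)/S(1)$, where $S(1)\ge(a/b)^j$ and
\[
S(g)=N^{-j}\sum_{i_1,\dots,i_j}g\big((X_{i_1},Y_{i_1}),\dots,(X_{i_j},Y_{i_j})\big)\prod_{l=1}^j\frac{D_{i_l}}{\pi_{i_l}} .
\]
Terms with a repeated index contribute $O(1/n)$. Divide the units into $j+1$ blocks of nearly equal size, and split the other terms according to the blocks of their indices. Given the population, each partial sum has variance $O(1/n)$ under Poisson sampling, because pairs of tuples with $l\ge1$ common indices contribute $O(N^{-l}f^{-l})$. Each partial sum omits a block. By Lemma \ref{basic}(i), its mean absolute deviation from its Poisson mean is $O(n^{-1/2})$ also under $Q$. The Poisson means add up to a bounded $U$-statistic of the population, up to $O(1/N)$. Hence $\E|S(g)-\int g\,dH^j|\le Cn^{-1/2}$, and the first assertion follows.

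Now apply Lemma \ref{kernel} with $P=P_0$, $M=1$, $\ell=\sqrt n$, kernel $\{\psi-\theta(F)\}/2$ and smoothing constant $\rho/2$. The null holds for this kernel, so the two marginals of $\E q_1$ are within $Cn^{-1/2}$ of each other. After rescaling by $2$, the first marginal is the law in the statement. The second is the mean of the convolution of $\mathcal N(0,V)$ with the law of $\rho\zeta_0$. That convolution is Lipschitz in $V$ for the $L^1$ norm, so the first assertion completes the proof.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition \ref{exact}}]
Use the kernel $\ell\psi/\sqrt n$, and let $\tilde Z$ have, given the data, the density $\tilde q$ of Lemma \ref{kernel}. This gives Claim 1.

Given the data, Phases 1 and 2 are an instance of H1--H3, with superpopulation $\hat H$ and regular design $P^*$. By Lemma \ref{clt}, the conditional law of $Z$ is within $Cn^{-1/2}$ of $q_1(W,V)$, for all data. Couple $Z$ and $\tilde Z$ maximally given the data. The bound of Lemma \ref{kernel} then gives Claim 2.
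\end{proof}

\begin{proof}[\textbf{Proof of Proposition \ref{lower}}]
Let $K=\lceil C\kappa\rceil$, with $C$ large. If $K>n$, take $P=R$: the power then has degree at most $n$, and only Step 4 is needed. So let $K\le n$.

\textit{Step 1: forbidding a set of units.} Fix a frame and a set $A$ of $K$ units. By \eqref{newton}, the indicators of a conditional Poisson design are negatively correlated. Conditioning on the inclusion of a unit gives a design of the same kind. By induction,
\[
\eta:=R(A\subset s)\le\prod_{i\in A}\pi_i\le(fb/a)^K .
\]
Choose two units $i,i'\in A$, draw $s$ from $R$, and modify it as follows.
\begin{itemize}
\item If $A\subset s$, replace $i$ by a uniformly chosen unit outside $s$. Let $\eta_j\le\eta/(N-n)$ be the overall probability that $j$ enters in this way. Then $\sum_{j\notin A}\eta_j=\eta$.
\item If $i,i'\notin s$, replace at most one unit by $i$. Unit $j\in s\setminus A$ is the one replaced with probability $\eta_j/R(j\in s;\ i,i'\notin s)$.
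\end{itemize}
The odds of $R$ have bounded ratios. Swapping two units shows that the same is true of the exclusion probabilities, also after conditioning on the status of two other units. The average exclusion probability is at least $c$ in each case. Hence $R(j\in s;\ i,i'\notin s)\ge cf$, and the probabilities in the second rule add up to at most $C\eta\le1$.

The two rules have opposite effects on the inclusion probabilities, which therefore remain equal to $\pi_j$. No resulting sample contains $A$. The sample is changed with probability $2\eta$, so the squared Hellinger distance from $R$ is at most $4(fb/a)^K$. By H2 we have $fb/a\le f^{c}$, so this is at most $f^\kappa$ when $C$ is large.

\textit{Step 2: choosing the set.} Partition $[a,b]$ into Borel sets $J_1,J_2,\dots$, each having positive measure in every subinterval. Such a partition is obtained by placing disjoint nowhere dense compact sets of positive measure, one for each pair of an index and a rational interval, and adding the remainder to $J_1$. Let $A_1,A_2,\dots$ list every $K$-subset of $\{1,\dots,N\}$ infinitely often.

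For a frame without ties, let $l$ be the largest index such that $J_l$ contains one of the sizes. Let $A(x)$ be the set of units whose ranks by size belong to $A_l$. Define $P(\cdot\mid x)$ by Step 1 with $A=A(x)$, taking for $i,i'$ its two smallest units. For frames with ties put $P=R$. Then $P\in\PK$, and $A(x)$ is equivariant under relabelling of the units.

\textit{Step 3: exactness removes all terms of high degree.} Let $X$ have a density $p$ on $[a,b]$, bounded above and away from zero. Given $X$, let $U=\pm1$ have mean $h(X)/p(X)$, where $|h|\le p$. Given $(X,U)$, let $Y$ have law $F_+$ or $F_-$ according to the sign of $U$. Then $F=F_t$ with $t=\int h$.

Given the frame and all the signs, the rejection probability has an expansion
\[
\sum_{B\subset\{1,\dots,N\}}g_B(x)\prod_{i\in B}U_i,\qquad |g_B|\le1 .
\]
The coefficients do not depend on $p$ or $h$. We have $g_B(x)=0$ when $A(x)\subset B$, because no sample contains such a set $B$. Integrating and relabelling, the rejection probability is
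\begin{equation}\label{power}
\sum_{j=0}^N\int\bar g_j(x)\prod_{i\le j}h(x_i)\prod_{i>j}p(x_i)\,dx .
\end{equation}
Here $\bar g_j$ is obtained by moving each $B$ of size $j$ to $\{1,\dots,j\}$, averaging over the relabellings that do so, and summing over $B$. It is bounded, and symmetric in its first $j$ and in its last $N-j$ arguments. By equivariance,
\begin{equation}\label{vanish}
\bar g_j(x)=0\quad\text{whenever }A(x)\subset\{1,\dots,j\}.
\end{equation}

If $\int h=0$, then \eqref{power} equals $\alpha$. Rescaling $h$ shows that each term with $j\ge1$ vanishes. By homogeneity and polarization,
\[
\int\bar g_j(x)\prod_{i=1}^Nh_i(x_i)\,dx=0
\]
for all bounded $h_1,\dots,h_N$ such that $\int h_1=\dots=\int h_j=0$. If $\Pi_i$ denotes uniform averaging over $x_i$, this says that $\prod_{i\le j}(1-\Pi_i)\bar g_j=0$ almost everywhere. So $\bar g_j$ is almost everywhere a sum of functions, each free of at least one of $x_1,\dots,x_j$. Its mixed difference therefore vanishes: for almost every $(x,x')\in[a,b]^N\times[a,b]^j$,
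\begin{equation}\label{box}
\sum_{B\subset\{1,\dots,j\}}(-1)^{|B|}\,\bar g_j(x'_B,x_{B^c})=0 .
\end{equation}

Let $j\ge K$. Take a frame $x$ without ties for which \eqref{box} holds for almost every $x'$. Choose $l$ larger than the indices of all sets of the partition that contain a coordinate of $x$, and such that $A_l$ is the set of ranks of $x_1,\dots,x_K$. Consider the points $x'\in J_l^{\,j}$ for which each $|x_i'-x_i|$ is less than half the smallest gap between the sizes. They form a set of positive measure, so \eqref{box} holds for one of them.

For $B\ne\emptyset$, the frame $(x'_B,x_{B^c})$ has the same ranks as $x$, and its largest index is $l$. Its forbidden set is thus $\{1,\dots,K\}$. By \eqref{vanish}, equation \eqref{box} reduces to $\bar g_j(x)=0$. Hence $\bar g_j=0$ almost everywhere for all $j\ge K$. Taking $p$ uniform and $h=tp$ in \eqref{power} shows that $\beta(t)$ has degree less than $K$.

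\textit{Step 4.} Since $0\le\beta\le1$ on $[-1,1]$, Bernstein's inequality (\cite{devore}, Chapter 4) gives $|\beta'(t)|\le K/(2\sqrt{1-t^2})$. Since $\beta(0)=\alpha$, we get $|\beta(t)-\alpha|\le(K/2)\arcsin|t|\le K|t|$.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition \ref{main}}]
Constants may now depend also on $\psi,\alpha,\beta_0$. Let $F_+,F_-$ be as in the definition of nondegeneracy.

\textit{Claim 1, lower bound.} For small $t$ we have $|\theta(F_t)|\ge c|t|$. Under the design of Proposition \ref{lower}, an exact test has power at most $\alpha+C\kappa|t|$ at $G\otimes F_t$. Under $G\otimes F_t$, the law of $(x,s)$ does not depend on $t$, and the $n$ observed values are $i.i.d.$ from $F_t$. The Kullback--Leibler divergence of the data from their law at $t=0$ is therefore at most $nt^2$. By Pinsker's inequality, the power is also at most $\alpha+\sqrt n|t|$. Taking $t=c/\min(\kappa,\sqrt n)$, with $c$ small, gives the lower bound.

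\textit{Claim 1, upper bound.} Fix $M\ge1/\alpha$ and $\rho=1$, and let $\ell=\min(\sqrt n,\kappa/C_0)$. Since $|\theta|\le1$, we always have $\varrho(P)\le1$, so we may assume $\ell$ large. Apply Proposition \ref{exact} with $P_0=R$, and reject when the p-value \eqref{pv}, with $T=|\cdot|$, is at most $\alpha$. This test is exact.

Apply Lemma \ref{clt} to the kernel $\ell\psi/\sqrt n$, for both $H$ and $\hat H$. The designs $P$ and $R$ are within $f^{\kappa/2}\le C/\ell$ in total variation. Hence, with probability at least $1-C/t^2-C/\ell$,
\[
\tilde Z=Z,\qquad |Z_0-\ell\theta(F)|\le t,\qquad \max_{m\ge1}|Z_m|\le t .
\]
On this event the test rejects if $\ell|\theta(F)|>2t$. Taking for $t$ a large constant gives $\varrho(P)\le C/\ell$.

\textit{Claim 3, and sufficiency in Claim 2.} In both cases, for fixed $M$ and $\rho$, Proposition \ref{exact} applies with $\ell=\sqrt n$ for all large $n$. We can thus let $M_n\to\infty$ and $\rho_n\to0$ so slowly that it still applies and $\Pr(\tilde Z\ne Z)\to0$. These sequences do not depend on $H$. Let $\tilde p_n$ be \eqref{pv} with $T$ the identity; it is exact.

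Let $\liminf\Sigma(H_n)>0$. The design is within $o(1)$ of a regular one in total variation, so $V-\Sigma(H_n)\to0$ in probability. Apply Lemma \ref{clt} to $\hat H$, with an arbitrarily small fixed smoothing constant. It shows that the conditional law of $\sqrt n\{\theta(\hat F^*)-\theta(\hat F)\}$ is within $o_P(1)$ of $\mathcal N(0,V)$ in Kolmogorov distance. The same holds after adding $\rho_n\zeta_1$. Since $Z_0-W\to0$ in probability and $M_n\to\infty$, both $p_n^*$ and $\tilde p_n$ equal
\begin{equation}\label{limitp}
1-\Phi(W/\sqrt V)+o_P(1),
\end{equation}
where $\Phi$ is the standard normal distribution function.

\textit{Necessity in Claim 2.} Suppose that $\kappa_n\le C\sqrt n$ along a subsequence. Take the designs of Proposition \ref{lower} with parameter $\max(\kappa_n,\sqrt n)$. They belong to $\mathcal P_{\kappa_n}$, and their distance from $R$ tends to zero. Suppose that they are lossless, and let $\beta_n(t)$ be the power at $G\otimes F_t$ of the exact test $\{\tilde p_n\le\alpha\}$.

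The variance $\Sigma(G\otimes F_0)=\mu\,\E[X^{-1}]\,\E u^2$ does not depend on $f$. It is positive, because $F_\pm\le2F_0$ and the derivative of $\theta(F_t)$ at $0$ is $\frac12\int u\,d(F_+-F_-)\ne0$. The expression \eqref{limitp} for $p_n^*$ still holds, so Lemma \ref{clt} gives
\[
\beta_n(h/\sqrt n)\to\Phi\big(c_1h-\Phi^{-1}(1-\alpha)\big)\qquad\text{for every real }h,
\]
with $c_1\ne0$.

A polynomial of degree $K$ that is bounded by $1$ on $[-1,1]$ has modulus at most $(|t|+\sqrt{1+|t|^2})^K\le e^{K|t|}$ at every complex $t$ (Bernstein; see \cite{devore}, Chapter 4). By Proposition \ref{lower}, along the subsequence $|\beta_n(h/\sqrt n)|\le e^{C|h|}$ for all complex $h$. By Vitali's theorem, the limit extends to an entire function with the same bound. By Cauchy's estimate, its derivative is $O(e^{C|h|})$. But that derivative is a Gaussian function, whose modulus grows as $e^{c_1^2|h|^2/2}$ on the imaginary axis. This contradiction completes the proof.
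\end{proof}

\begin{thebibliography}{99}

\bibitem{barber}
Barber, R. F. and Janson, L. (2022). Testing goodness-of-fit and conditional independence with approximate co-sufficient sampling. \emph{The Annals of Statistics}, 50, 2514--2544.

\bibitem{barbour}
Barbour, A. D. (1990). Stein's method for diffusion approximations. \emph{Probability Theory and Related Fields}, 84, 297--322.

\bibitem{berger98}
Berger, Y. G. (1998). Rate of convergence to normal distribution for the Horvitz--Thompson estimator. \emph{Journal of Statistical Planning and Inference}, 67, 209--226.

\bibitem{boistard}
Boistard, H., Lopuha\"a, H. P. and Ruiz-Gazen, A. (2017). Functional central limit theorems for single-stage sampling designs. \emph{The Annals of Statistics}, 45, 1728--1758.

\bibitem{bondesson}
Bondesson, L., Traat, I. and Lundqvist, A. (2006). Pareto sampling versus Sampford and conditional Poisson sampling. \emph{Scandinavian Journal of Statistics}, 33, 699--720.

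\bibitem{cdi}
Conti, P. L. and Di Iorio, A. (2018). Analytic inference in finite population framework via resampling. arXiv:1809.08035.

\bibitem{cmma}
Conti, P. L., Marella, D., Mecatti, F. and Andreis, F. (2020). A unified principled framework for resampling based on pseudo-populations: asymptotic theory. \emph{Bernoulli}, 26, 1044--1069.

\bibitem{devore}
DeVore, R. A. and Lorentz, G. G. (1993). \emph{Constructive Approximation}. Springer, Berlin.

\bibitem{gotze}
G\"otze, F. (1991). On the rate of convergence in the multivariate CLT. \emph{The Annals of Probability}, 19, 724--739.

\bibitem{hajek64}
H\'ajek, J. (1964). Asymptotic theory of rejective sampling with varying probabilities from a finite population. \emph{The Annals of Mathematical Statistics}, 35, 1491--1523.

\bibitem{hajek81}
H\'ajek, J. (1981). \emph{Sampling from a Finite Population}. Marcel Dekker, New York.

\bibitem{han}
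Han, Q. and Wellner, J. A. (2021). Complex sampling designs: uniform limit theorems and applications. \emph{The Annals of Statistics}, 49, 459--485.

\bibitem{hoeffding}
Hoeffding, W. (1977). Some incomplete and boundedly complete families of distributions. \emph{The Annals of Statistics}, 5, 278--291.

\bibitem{kim}
Kim, J. K., Rao, J. N. K. and Wang, Z. (2019). Hypotheses testing from complex survey data using bootstrap weights: a unified approach. arXiv:1902.08944.

\bibitem{linnik}
Linnik, Yu. V. (1968). \emph{Statistical Problems with Nuisance Parameters}. American Mathematical Society, Providence.

\bibitem{mccormack}
McCormack, A. (2025). On the existence of unbiased hypothesis tests: an algebraic approach. arXiv:2506.08259.

\bibitem{nisan}
Nisan, N. and Szegedy, M. (1994). On the degree of Boolean functions as real polynomials. \emph{Computational Complexity}, 4, 301--313.

\bibitem{pfeffer93}
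Pfeffermann, D. (1993). The role of sampling weights when modeling survey data. \emph{International Statistical Review}, 61, 317--337.

\bibitem{romano89}
Romano, J. P. (1989). Bootstrap and randomization tests of some nonparametric hypotheses. \emph{The Annals of Statistics}, 17, 141--159.

\bibitem{rosen}
Ros\'en, B. (1997). On sampling with probability proportional to size. \emph{Journal of Statistical Planning and Inference}, 62, 159--191.

\bibitem{sampford}
Sampford, M. R. (1967). On sampling without replacement with unequal probabilities of selection. \emph{Biometrika}, 54, 499--513.

\bibitem{stein}
Stein, C. (1972). A bound for the error in the normal approximation to the distribution of a sum of dependent random variables. \emph{Proceedings of the Sixth Berkeley Symposium}, 2, 583--602.

\bibitem{sverchkov}
Sverchkov, M. and Pfeffermann, D. (2004). Prediction of finite population totals based on the sample distribution. \emph{Survey Methodology}, 30, 79--92.

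\bibitem{tenzer}
Tenzer, Y., Mandel, M. and Zuk, O. (2019). Testing independence under biased sampling. arXiv:1912.05769.

\bibitem{toth}
Toth, D. (2017). A permutation test on complex sample data. arXiv:1712.04845.

\bibitem{wang}
Wang, Z., Kim, J. K. and Peng, L. (2019). Bootstrap inference for the finite population total under complex sampling designs. arXiv:1901.01645.

\bibitem{wijsman}
Wijsman, R. A. (1958). Incomplete sufficient statistics and similar tests. \emph{The Annals of Mathematical Statistics}, 29, 1028--1045.

\bibitem{zhu}
Zhu, Y. and Duchi, J. C. (2026). Finite-sample nonparametric mean tests: leave-one-out duality and asymptotic optimality. arXiv:2609.05360.

\end{thebibliography}
\end{document}
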